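\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Exact Envy-Free Cake Cutting Has\\ Near-Quadratic Smoothed Query Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Robertson--Webb model, a complete envy-free allocation among $n$ agents requires $\Omega(n^2)$ queries, and it was recently shown that $O(n^6\log n)$ suffice. We show that the quadratic bound is tight, up to logarithmic factors, once a single number per agent is slightly perturbed.

An adversary chooses how each agent's value is distributed within each half of the cake. Only her total value for the left half is random: it is drawn independently from a unimodal density bounded by $1/\sigma$. We give a deterministic protocol that, given $\sigma$, always returns a complete and exactly envy-free allocation, and makes $O(n^2\log^{22}(n/\sigma))$ queries in expectation. Every protocol that is always correct needs $\Omega(n^2)$ expected queries in this model.

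This locates envy-freeness in the fairness hierarchies of Mehra and Psomas. For inverse-polynomial $\sigma\le 1/(3n^2)$, all notions from CHB-$2$ to envy-freeness have smoothed query complexity $\widetilde\Theta(n^2)$. In contrast, their relaxation $\delta$-CLB-$n$ of super envy-freeness needs $\Omega(n^3)$ queries for all $\delta\le1$ and $\sigma\le 1/2$. Our bounds concern queries, not running time, and they do not settle the worst case of exact envy-freeness.
\end{abstract}

\section{Introduction}

In cake cutting, $n$ agents with different additive valuations share the interval $[0,1]$. A protocol learns about the valuations through the evaluation and cut queries of Robertson and Webb~\cite{RW98}. The central goal is a complete \emph{envy-free} allocation: all of the cake is handed out, and nobody prefers another agent's piece to her own.

Upper bounds for this problem have fallen quickly. The first bounded protocol used a tower of exponentials~\cite{AM16}. In 2026 it was followed by a singly exponential protocol~\cite{YB26}, by randomized polynomial protocols~\cite{MS26,FH26}, and by a deterministic protocol with $O(n^6\log n)$ queries~\cite{Aziz26}. The lower bound is still Procaccia's $\Omega(n^2)$~\cite{Pro09}.

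To find where the difficulty lies, Mehra and Psomas~\cite{MP25} surrounded envy-freeness with two hierarchies. The notions CHB-$2,\dots,$ CHB-$n$ are weaker than envy-freeness, and even CHB-$2$ needs $\Omega(n^2)$ queries. The CLB hierarchy ends in super envy-freeness, and beyond its first level it must be relaxed to admit a bounded protocol at all. This picture raises a question. Is envy-freeness about as cheap as CHB-$2$, or does it carry the cost of the relaxed CLB notions?

We answer this question for perturbed instances, in the sense of smoothed analysis~\cite{ST04}. Envy-freeness costs the same as CHB-$2$ up to logarithmic factors, and it is polynomially cheaper than even a loose relaxation of CLB-$n$.

\subsection{Our contributions}

Our model uses very little randomness. The shape of each valuation inside $[0,1/2]$ and inside $[1/2,1]$ is arbitrary, with no upper or lower bound on its density. Only the numbers $\theta_i=V_i([0,1/2])$ are random. They are independent, with unimodal densities bounded by $1/\sigma$. For example, the adversary may confine each $\theta_i$ to an interval of length $\sigma$, in which it is uniform.

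Our main result, Theorem~\ref{thm:main}, is a deterministic protocol that is given $\sigma$ and outputs a complete, exactly envy-free allocation on every profile. In the model above it makes
\[
O\bigl(n^2\log^{22}(n/\sigma)\bigr)
\]
queries in expectation. We have not optimized the power of the logarithm. The bound is $n^{2+o(1)}$ even for $\sigma=\exp(-n^{o(1)})$. Thus no lower bound of the form $n^{2+\Omega(1)}$ can survive perturbations of that size. Table~\ref{tab} shows the resulting landscape.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Notion & Lower bound & Upper bound\\
\midrule
CHB-$k$, $2\le k\le n$ & $\Omega(n^2)$, for $\sigma\le1/(3n^2)$ & $O(n^2\log^{22}(n/\sigma))$\\
Envy-freeness & $\Omega(n^2)$ & $O(n^2\log^{22}(n/\sigma))$\\
$\delta$-CLB-$n$, $0<\delta\le1$ & $\Omega(n^3)$, for $\sigma\le1/2$ & $O(n^3\log(n/\delta))$\\
\bottomrule
\end{tabular}
\caption{Smoothed query complexity of complete allocations.}\label{tab}
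\end{table}

The protocol gives every agent a strict advantage over every other agent, after which an approximately envy-free division of the remaining cake finishes the job. The usual way to create such advantages goes through near-perfect partitions. That route is closed to us, because near-perfect partitions cost $\Omega(n^3)$ queries even after perturbation (Theorem~\ref{thm:cubic}).

We use \emph{two menus} instead. Take two approximately envy-free allocations of disjoint parts of the cake, and let each agent keep the better of her two pieces. The result is still approximately envy-free. Moreover, an agent with a clear preference gains an advantage over everyone who chose the other menu. So we need menus that split the agents roughly evenly and leave nobody close to indifferent.

Section~\ref{sec:auction} obtains the even split, up to near-ties, for arbitrary valuations. Each agent holds several bundles, and an auction halves her envy at the price of discarding one of them. This surplus of bundles limits how far prices move, so each agent is asked only a near-linear number of queries. Extra bidders who may buy from either menu keep the two menus balanced.

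Section~\ref{sec:main} deals with the near-ties. Random valuations do not rule these out by themselves, since the auction adapts to the valuations and may create ties. We therefore show the auction only the leading binary digits of each $\theta_i$. The next digits are independent of the menus. They break the ties with a usable margin, and in both directions. Repeating this on fresh digits and ever smaller pieces separates all pairs of agents in logarithmically many levels. Section~\ref{sec:lower} proves the lower bounds.

\subsection{Related work}

The closest result is due to Ch\`eze~\cite{Che20}. He perturbs each agent's values for $n$ fixed intervals, and shows that $n^{12}$ queries suffice with probability tending to one. His protocol relies on the valuations becoming linearly independent. His assumptions on the noise differ from ours; in our model all $n$ valuations may lie in a two-dimensional space. Worst-case protocols also apply to our model: these use $O(n^6\log n)$ queries deterministically~\cite{Aziz26}, or $\widetilde O(n^5)$ in expectation, by a note of Mackenzie and Suzuki reported in~\cite{Aziz26}. Modeling noise by adversarial bounded densities follows Beier and V\"ocking~\cite{BV04}.

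Several of our ingredients have precedents. Br\^anzei and Nisan~\cite{BN22} replace valuations by explicit sketches to obtain $\epsilon$-envy-freeness with $O(n/\epsilon)$ queries; we need the dependence on $\epsilon$ to be polylogarithmic. Leaving pieces open for any agent to claim is a key step in~\cite{MP25}, and cutting surplus pieces goes back to~\cite{BT95}. Psomas~\cite{Pso26} and Aziz~\cite{Aziz26} remove envy by attaching buffers to bundles and trimming them. Aziz attaches $n-1$ buffers to each bundle, whereas our auction attaches polylogarithmically many. Ascending auctions and scaling are classical~\cite{DGS86,Ber88}, as is the principle that spare capacity makes alternating paths short~\cite{HK73}. Taking the better of two menus mirrors the lattice structure of assignment markets~\cite{SS71}.

\section{Preliminaries}

There is a set $N$ of $n\ge2$ agents. Agent $i$ has a valuation $V_i$, given by a probability density on $[0,1]$. A \emph{piece} is a finite union of intervals, and $|P|$ is the length of piece $P$. We ignore sets of length zero. An \emph{allocation} $A=(A_1,\dots,A_n)$ consists of disjoint pieces. It is \emph{complete} if they cover the cake being divided.

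\subsection{Robertson--Webb Model}

The query $\textsc{Eval}_i([x,y])$ returns $V_i([x,y])$. The query $\textsc{Cut}_i(x,v)$ returns the smallest $y$ with $V_i([x,y])=v$. Computation between queries is free.

To \emph{record} a point $x$, we ask every participating agent to evaluate $[0,x]$. A piece is \emph{known} if all of its endpoints are recorded. A \emph{segment} of a piece $C$ is a set $C\cap[x,y]$. A known piece can be treated as a cake in its own right, since a query about its segments takes at most two ordinary queries~\cite{MP25}.

\subsection{Fairness notions}

An allocation is \textbf{proportional} if $V_i(A_i)\ge1/n$ for all $i$. It is \textbf{envy-free} if $V_i(A_i)\ge V_i(A_j)$ for all $i,j$. The next two notions are from~\cite{MP25}. An allocation is \textbf{CHB-$k$} if
\[
\sum_{j\notin S}V_i(A_j)\le\frac{n-|S|}{n-|S|+1}\qquad\text{whenever } i\in S\subseteq N \text{ and } |S|\le k.
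\]
It is \textbf{$\delta$-CLB-$k$} if it is proportional and the same sum is at most $(1+\delta)(n-|S|)/n$ whenever $i\in S$ and $2\le|S|\le k$. A complete envy-free allocation is CHB-$k$ for every $k$~\cite[Theorem 1]{MP25}.

\subsection{Smoothed instances}

\begin{definition}
Let $0<\sigma\le1$. A random profile is \emph{$\sigma$-smooth} if
\[
V_i=\theta_iF_i+(1-\theta_i)G_i \qquad (i\in N),
\]
where the \emph{shapes} $F_i$ and $G_i$ are fixed valuations supported on $[0,1/2]$ and $[1/2,1]$, respectively, and the $\theta_i\in[0,1]$ are independent, each with a unimodal density bounded by $1/\sigma$.
\end{definition}

Unimodal means that the superlevel sets of the density are intervals. A protocol knows $n$ and $\sigma$, but neither the shapes nor the densities, and it must be correct on every profile. Its \emph{smoothed query complexity} is the supremum, over $\sigma$-smooth random profiles, of its expected number of queries. One query reveals $\theta_i$. If $0<\theta_i<1$, queries to $F_i$ and $G_i$ can then be simulated by rescaling.

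\subsection{Basic tools}

We use three results as black boxes.
\begin{itemize}
\item A proportional allocation into intervals can be found with $O(n\log n)$ queries~\cite{EP84}.
\item A complete envy-free allocation can be found deterministically with $O(n^6\log n)$ queries~\cite{Aziz26}. We use this only as a fallback.
\item Any finite list of valuations on an interval has a complete envy-free allocation into intervals~\cite{Str80}. We apply this only to explicit piecewise-constant densities, which takes no queries.
\end{itemize}

The first lemma is the rounding method of Alon and Graur~\cite{AG21}, with the weighted medians of~\cite{Aziz26}. We include a proof for completeness.

\begin{lemma}\label{lem:carve}
Let $s\ge2$ agents have value $1$ for a known piece $C$.
\begin{enumerate}
\item[(a)] For $\alpha,\xi\in(0,1)$, a known piece $P\subseteq C$ with $|V_i(P)-\alpha|\le\xi$ for all $i$ can be found with $O(s^2\log(s/\xi))$ queries.
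\item[(b)] For positive $\alpha_1,\dots,\alpha_K$ with sum at most $1/4$, disjoint known pieces $R_k\subseteq C$ with $\alpha_k/4\le V_i(R_k)\le2\alpha_k$ for all $i,k$ can be found with $O(s^2\sum_k\log(s/\alpha_k))$ queries.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\mu=\sum_iV_i$. Maintain a partition of $C$ into known intervals $J$, with coefficients $x_J\in[0,1]$ such that $\sum_Jx_JV_i(J)=\alpha$ for all $i$. Initially all $x_J=\alpha$. There are $s$ equations, so we can adjust the fractional coefficients until at most $s$ remain fractional. Let $M\le s$ be the total $\mu$-value of the fractional intervals.

In one round, fix $M$ and keep splitting any fractional interval $J$ with $\mu(J)>M/(2s)$. To split $J$, every agent marks her midpoint of $J$, and we cut at a median mark under the weights $V_i(J)$. Both parts inherit $x_J$, and each has $\mu$-value at least $\mu(J)/4>M/(8s)$. So a round has at most $8s$ splits, each costing $O(s)$ queries. Reducing again to $s$ fractional coefficients at least halves $M$. Once $M\le\xi$, return the union of the intervals with $x_J=1$.

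(b) For each $k$ in turn, apply (a) to the remaining cake, renormalized, with $\alpha=\alpha_k$ and $\xi=\alpha_k/2$. The remaining cake is always worth at least $1/2$ to everyone.
\end{proof}

Next, let $R$ be a known piece and $\rho>0$. A \emph{$\rho$-sketch} $U_i$ of $V_i$ on $R$ is built as in~\cite{BN22}. Agent $i$ marks off consecutive segments of value $\rho/2$, the last possibly smaller, and $U_i$ spreads the value of each segment uniformly over it. This takes $O(1+V_i(R)/\rho)$ queries; the marks are not recorded. We have $U_i(R)=V_i(R)$, and $|U_i(I)-V_i(I)|\le\rho$ for every segment $I$ of $R$.

\section{Balancing Bundles by Auction}\label{sec:auction}

All procedures in this section are deterministic and work for arbitrary valuations.

\begin{definition}
A \emph{market} has $b$ \emph{bidders} and $m=br$ disjoint known pieces $B_1,\dots,B_m$, called \emph{bundles}, which may be empty. Each bidder $a$ uses the valuation of some agent, written $V_a$, and \emph{owns} exactly $r$ bundles. Each bundle has one owner. Bidder $a$ has a fixed real \emph{offset} $o_{aj}$ for each bundle, and her score for it is $W_a(j)=V_a(B_j)+o_{aj}$. The market is \emph{$(r,\delta)$-stable} if $W_a(j)\ge\max_{j'}W_a(j')-\delta$ whenever $a$ owns $j$.
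\end{definition}

The participating agents are those whose valuations are used by bidders.

\subsection{Halving the tolerance}

\begin{lemma}\label{lem:phase}
Consider an $(r,\delta)$-stable market with $r\ge2$ and $\delta>0$. Let $Q=6D$ for an integer $D\ge(r+1)\ln m$. Let $R$ be a known piece, disjoint from the bundles, with $mQ\delta\le V_a(R)\le\Gamma\delta$ for all $a$. With $O(b\Gamma Q)$ queries we can add parts of $R$ to the bundles, delete $b$ bundles, and reassign the rest, so that the market becomes $(r-1,\delta/2)$-stable.

Moreover, given a nonnegative combination $\mu$ of the $V_a$, we can ensure that the new bundles have total $\mu$-value at least $\frac{r-1}{r+1}$ times that of the old ones.
\end{lemma}

\begin{proof}
Let $\rho=\delta/(6Q)$, and take a $\rho$-sketch $U_a$ of each $V_a$ on $R$. Apply~\cite{Str80} to $rQ$ copies of each sketch. This divides $R$ into $mQ$ segments, which we call \emph{coins}. Let $w_a$ be the largest $U_a$-value of a coin. Bidder $a$ receives $rQ$ coins of $U_a$-value exactly $w_a$, and $w_a\ge V_a(R)/(mQ)\ge\delta\ge\rho$.

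Give each bundle $j$ a \emph{tail} $T_j$, made of $Q$ of its owner's coins. Divide every coin into finitely many consecutive \emph{slices}, each worth at most $\rho$ under every sketch. We will shorten the tails one slice at a time, finishing one coin before starting the next. Let $q_j$ be the number of coins entirely removed from $T_j$. Put
\[
h_a=\max_jW_a(j),\qquad u_a(j)=W_a(j)+U_a(T_j).
\]
Until the end of the auction, $W_a$ and ownership refer to the input market. At all times,
\begin{align}
u_a(j)&\le h_a+(Q-q_j)w_a &&\text{for every } j,\label{eq:up}\\
u_a(j)&\ge h_a+(Q-q_j-2)w_a &&\text{if $a$ owns } j.\label{eq:down}
\end{align}
In \eqref{eq:down}, one $w_a$ accounts for a partly removed coin, and the other for $\delta$.

\paragraph{The auction.}
Each bidder has $r-1$ \emph{regular} tokens and two \emph{optional} tokens, all initially free. A free regular token is always \emph{active}. A free optional token of $a$ is active if $\max_ju_a(j)>h_a+3Dw_a$. While some bidder $a$ has an active token, place it on a bundle $j$ that maximizes $u_a$, free any token previously on $j$, and remove the next slice from $T_j$. No queries are needed for this.

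A bundle that has lost a slice always carries a token. While a token sits on a bundle, that tail is unchanged and the other tails only shrink. So if a token of $a$ sits on $j$, then
\begin{equation}\label{eq:near}
u_a(j)\ge\max_{j'}u_a(j')-\rho.
\end{equation}
Together with \eqref{eq:up} and \eqref{eq:down}, this gives
\begin{equation}\label{eq:key}
q_{j'}\ge q_j-3\qquad\text{whenever $a$ has a token on $j$ and owns $j'$.}
\end{equation}
If the token is optional, then also $u_a(j)>h_a+3Dw_a-\rho$, and \eqref{eq:up} yields $q_j\le3D$. Finally, the choice of $D$ ensures $(1+1/r)^D>m$.

\begin{claim}
Throughout the auction, $q_j\le Q-3$ for every $j$.
\end{claim}
\begin{proof}
After any step, let $\mathcal H_t=\{j:q_j\ge t\}$. For $t\ge3D+1$, every bundle in $\mathcal H_t$ carries a regular token. These tokens belong to at least $|\mathcal H_t|/(r-1)$ bidders. By \eqref{eq:key}, all $r$ bundles owned by each of these bidders lie in $\mathcal H_{t-3}$. Hence $|\mathcal H_{t-3}|\ge(1+1/r)|\mathcal H_t|$. If $\mathcal H_{6D-2}$ were nonempty, applying this for the $D$ values $t=6D-2,6D-5,\dots,3D+1$ would produce more than $m$ bundles.
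\end{proof}

So no tail runs out. Every step removes a slice, and therefore the auction ends.

\begin{claim}
When the auction ends, every bundle carries a token.
\end{claim}
\begin{proof}
Let $\mathcal L_t=\{j:q_j\le t\}$, and take $t\le3D-3$. At least $|\mathcal L_t|/r$ bidders own a bundle in $\mathcal L_t$. By \eqref{eq:down}, each such bidder $a$ has $\max_ju_a(j)>h_a+3Dw_a$, so all $r+1$ of her tokens are placed. By \eqref{eq:key}, they sit on bundles in $\mathcal L_{t+3}$. Hence $|\mathcal L_{t+3}|\ge(1+1/r)|\mathcal L_t|$. A bundle without a token lies in $\mathcal L_0$. If there were one, the $D$ values $t=0,3,\dots,3D-3$ would again produce more than $m$ bundles.
\end{proof}

\paragraph{Correctness.}
Replace each $B_j$ by $B_j\cup T_j$, and record the new endpoints. A tail consists of at most $Q$ segments of $R$, so the new score of $a$ for $j$ is within $Q\rho$ of $u_a(j)$. By \eqref{eq:near}, every bundle carrying a token of $a$ is within $(2Q+1)\rho\le\delta/2$ of her best score. Each bidder has tokens on $r-1$, $r$ or $r+1$ bundles. She becomes the owner of the $r-1$ with the largest $\mu$-values, and the others are deleted. Since every bundle carries a token, the bound on $\mu$ follows.

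\paragraph{Query complexity.}
The sketches take $O(b\Gamma Q)$ queries. Recording the endpoints takes $O(bmQ)$, and $mQ\le\Gamma$.
\end{proof}

To iterate the lemma, define
\[
Q(b,r)=6\lceil(r+1)\ln(br)\rceil,\qquad \delta_0(b,r)=\frac1{32\,br\,Q(b,r)}.
\]

\begin{lemma}\label{lem:iterate}
Let $b\ge2$ bidders have value $1$ for a known piece $C$, and let $K$ and $r$ be positive integers with $K<r\le20K$. We can find a known piece $C^\circ\subseteq C$, worth at least $1/2$ to every bidder, with the following property. Any $(r,\delta_0(b,r))$-stable market with bundles in $C^\circ$ can be made $(r-K,2^{-K}\delta_0(b,r))$-stable by $K$ applications of Lemma~\ref{lem:phase} within $C$. The total cost is $O(b^2K^4\log^2(bK))$ queries.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:carve}(b), with $\alpha_k=2^{-k-2}$, gives pieces $R_1,\dots,R_K$ with $2^{-k-4}\le V_a(R_k)\le2^{-k-1}$. Let $C^\circ$ be the rest of $C$. The $k$th application uses $R_k$, with $Q=Q(b,r)$ and $\delta=2^{1-k}\delta_0(b,r)$. Since $brQ\delta=2^{-k-4}$, and the number of bundles only decreases, the hypotheses hold with $\Gamma=8brQ$. The applications cost $O(Kb^2rQ^2)$ queries, which dominates the cost of finding the $R_k$.
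\end{proof}

\subsection{Two consequences}

The first consequence divides a piece completely, with small envy.

\begin{lemma}\label{lem:approx}
Let $s\ge2$ agents have positive value for a known piece $C$, and let $0<\xi<1$. With $O(s^2\log^7(s/\xi))$ queries we can partition $C$ into known pieces $P_1,\dots,P_s$ such that $V_i(P_k)\le V_i(P_i)+\xi V_i(C)$ for all $i,k$.
\end{lemma}

\begin{proof}
Normalize $V_i(C)=1$ and let $\mu=\sum_iV_i$. We make $\tau=\lceil8\ln(2s/\xi)\rceil$ passes, with $K=\lceil\log_2(2\tau/\xi)\rceil$ and $\delta_0=\delta_0(s,2K)$.

A pass works on the unallocated residue $C'$, with valuations renormalized on $C'$. An agent who has value zero for $C'$ is indifferent to the pass, and borrows the valuation of an agent who does not. If nobody values $C'$, we skip the remaining passes.

Use one bidder per agent, zero offsets, and $r=2K$. Obtain $C^\circ\subseteq C'$ from Lemma~\ref{lem:iterate}, and take $(\delta_0/2)$-sketches on it. Applying~\cite{Str80} to $2K$ copies of each sketch partitions $C^\circ$ into the bundles of a $(2K,\delta_0)$-stable market. Record their endpoints and apply Lemma~\ref{lem:iterate}. Then give every agent the $K$ bundles that she owns.

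The pass creates envy at most $K2^{-K}\delta_0\le2^{-K}$. It allocates $\mu$-value at least
\[
\frac{\mu(C')}2\prod_{r=K+1}^{2K}\frac{r-1}{r+1}=\frac{\mu(C')}2\cdot\frac{K(K+1)}{2K(2K+1)}\ge\frac{\mu(C')}8 .
\]
After $\tau$ passes the residue has $\mu$-value at most $se^{-\tau/8}\le\xi/2$. Give it to any agent. The total envy is at most $\tau2^{-K}+\xi/2\le\xi$. The cost is $O(\tau s^2K^4\log^2(sK))$ queries, including the initial sketches and records of each pass.
\end{proof}

The second consequence builds the two menus. Here $g_i$ is a bonus that agent $i$ receives if she takes her piece from the first menu.

\begin{lemma}\label{lem:menus}
Let $S$ be a set of $s\ge2$ agents with valuations $G_i$, and let $Y$ be a known piece of positive value to all of them. Let $\xi=2^{-K}$ for a positive integer $K$, and let $0\le g_i\le\delta_0(3s,20K)\,G_i(Y)$. With $O(s^2K^4\log^2(sK))$ queries we can find $2s$ disjoint known pieces $Z_i^1,Z_i^2\subseteq Y$ such that:
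\begin{enumerate}
\item[(a)] $G_i(Z_k^e)\le G_i(Z_i^e)+\xi$ for all $i,k\in S$ and $e\in\{1,2\}$;
\item[(b)] each of the following sets has at least $2s/5$ members:
\begin{align*}
S^+&=\{i\in S: g_i+G_i(Z_i^1)-G_i(Z_i^2)\ge-\xi\},\\
S^-&=\{i\in S: g_i+G_i(Z_i^1)-G_i(Z_i^2)\le\xi\}.
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
Divide $G_i$ and $g_i$ by $G_i(Y)\le1$. It suffices to prove the lemma after this normalization. Every bundle will have a permanent class, $1$ or $2$. Agent $i$ is represented by three bidders, with the following offsets.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $i^1$ & $i^2$ & $i^*$\\
\midrule
Bundles of class 1 & $0$ & $-2$ & $g_i$\\
Bundles of class 2 & $-2$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
All bundles start empty. Bidder $i^e$ owns $20K$ bundles of class $e$, and the \emph{flexible} bidder $i^*$ owns $10K$ of each class. This market is $(20K,\delta_0(3s,20K))$-stable. Lemma~\ref{lem:iterate} makes it $(19K,\xi/2)$-stable; take $\mu=0$ and break ties by fixed rules.

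Each class starts with $30sK$ bundles, and $3sK$ bundles are deleted in total. So at least $27sK$ bundles of each class remain. The offset $-2$ forces $i^e$ to own only bundles of class $e$. Let $Z_i^e$ be one of them. Stability gives (a).

The bidders $i^e$ together own $19sK$ bundles of class $e$, so flexible bidders own at least $8sK$. Each of them owns $19K$ bundles. Therefore at least $8s/19\ge2s/5$ flexible bidders own a bundle of class $e$. If $i^*$ owns a bundle $B$ of class $1$, then stability for $i^1$ and for $i^*$ gives
\[
g_i+G_i(Z_i^1)\ge g_i+G_i(B)-\xi/2\ge G_i(Z_i^2)-\xi ,
\]
so $i\in S^+$. In the same way, $i\in S^-$ if $i^*$ owns a bundle of class $2$.
\end{proof}

\section{An Algorithm for Exact Envy-Freeness}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $0<\sigma\le1$ and $0<\eta<1$. Algorithm~\ref{alg} is deterministic and returns a complete envy-free allocation on every profile. On a $\sigma$-smooth random profile, with probability at least $1-\eta$, it makes
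\[
O\Bigl(n^2\log^{22}\frac n{\sigma\eta}\Bigr)
\]
queries. With $\eta=n^{-6}$, its smoothed query complexity is $O(n^2\log^{22}(n/\sigma))$.
\end{theorem}

\paragraph{Picking parameters.}
Let $\gamma$ be the largest power of $1/2$ that is at most $c_0(\sigma\eta/n)^3$, for a small absolute constant $c_0>0$. Put
\[
L=\lceil60\ln(n^2/\eta)\rceil,\qquad y_\ell=\gamma^{(L+7)\ell},\qquad x_\ell=\gamma^3y_\ell,\qquad \xi=y_{L+1}=2^{-K}.
\]
We have $n/(\sigma\eta)\le\gamma^{-1/3}$, $L=O(\log(1/\gamma))$ and $K=O(\log^3(1/\gamma))$. Consequently $1/\delta_0(3n,20K)=O(n\log^7(1/\gamma))$. For small enough $c_0$, it follows that
\begin{equation}\label{eq:param}
8n^2\gamma\le1,\qquad \gamma\le\delta_0(3n,20K),\qquad (L+6)\gamma\le1,\qquad \frac{3n\gamma}{\sigma}+2nL\gamma\le\frac\eta2 .
\end{equation}

The \emph{level-$\ell$ cell} of agent $i$ is the interval $[z\gamma^\ell,(z+1)\gamma^\ell)$, with $z$ an integer, that contains $\theta_i$. We write $\theta_i^{(\ell)}$ for its midpoint. Cells of successive levels are nested.

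\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Exact envy-free division, with parameters $\sigma$ and $\eta$}\label{alg}
Ask for every $\theta_i$. If some $\theta_i\notin(0,1-\gamma)$, go to line~\ref{line:fallback}.\;
By Lemma~\ref{lem:carve}(b), find disjoint $X_1,\dots,X_L\subseteq[0,1/2]$ and $Y_1,\dots,Y_L\subseteq[1/2,1]$ with $F_i(X_\ell)\in[x_\ell/4,2x_\ell]$ and $G_i(Y_\ell)\in[y_\ell/4,2y_\ell]$ for all $i,\ell$.\;
Start with the single group $N$.\;
\For{$\ell=1,\dots,L$}{
Divide $X_\ell$ proportionally among $N$ under the $F_i$, and $Y_\ell$ under the $G_i$. For each group $S$, let $X_S$ and $Y_S$ be the unions of its members' shares.\;
\For{each group $S$ with $|S|\ge2$ at the start of this level}{
Apply Lemma~\ref{lem:approx} to $X_S$, $(F_i)_{i\in S}$ and $\xi$, obtaining $(P_i)_{i\in S}$. Let $f_i=F_i(P_i)$.\;
Apply Lemma~\ref{lem:menus} to $Y_S$, $(G_i)_{i\in S}$ and $\xi$, with $g_i=f_i\theta_i^{(\ell)}/(1-\theta_i^{(\ell)})$.\;
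Let $O_i^1=P_i\cup Z_i^1$ and $O_i^2=Z_i^2$. Let $t_i$ be the smallest $t\in[0,1)$ at which $\Delta_i(t)=f_i\,t/(1-t)+G_i(Z_i^1)-G_i(Z_i^2)$ is nonnegative.\;
Give $O_i^1$ to $i$ if $\theta_i^{(\ell+1)}\ge t_i$, and $O_i^2$ otherwise.\label{line:choose}\;
Split $S$ into at most two groups, according to the option received.\;
}
}
Divide all unallocated cake among $N$ by Lemma~\ref{lem:approx}, under the $V_i$, with error $\xi$.\label{line:finish}\;
If the resulting allocation is envy-free, return it.\;
Discard all assignments, and return the result of the protocol of~\cite{Aziz26} on $[0,1]$.\label{line:fallback}\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We record the endpoints of the proportional shares for all $n$ agents, and likewise every point that a subroutine records for a group. The final test for envy-freeness then needs no queries. This test and the fallback make the output correct on every profile.

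We first check that the calls are valid. Consider a group $S$ at level $\ell$, and $i\in S$. Proportionality gives $F_i(X_S)\ge x_\ell/(4n)$ and $G_i(Y_S)\ge y_\ell/(4n)$. The $P_k$ partition $X_S$, so $f_i\ge(1/n-\xi)F_i(X_S)\ge x_\ell/(8n^2)$. By \eqref{eq:param},
\begin{equation}\label{eq:f}
\gamma^4y_\ell\le f_i\le2\gamma^3y_\ell .
\end{equation}
Since $\theta_i^{(\ell)}<1-\gamma$, we get $g_i\le2\gamma^2y_\ell\le\gamma\,G_i(Y_S)$. Also $\gamma\le\delta_0(3n,20K)\le\delta_0(3|S|,20K)$, so Lemma~\ref{lem:menus} applies. The cake left for line~\ref{line:finish} is worth at least $1/2$ to everyone.

The function $\Delta_i$ has derivative at least $f_i$ on $[0,1)$, and it tends to infinity as $t\to1$. So $t_i$ exists, and
\begin{equation}\label{eq:slope}
\Delta_i(t)\ge f_i(t-t_i)\ \text{ for } t_i\le t<1,\qquad \Delta_i(t)\le-f_i(t_i-t)\ \text{ for } 0\le t<t_i .
\end{equation}
Say that a \emph{close call} occurs at level $\ell$ if $|\theta_i-t_i|<\gamma^{\ell+1}$ for some agent processed at that level.

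\paragraph{Correctness without the fallback.}

\begin{claim}\label{claim:strict}
If the $L$ levels run without a close call, and all groups end as singletons, then the allocation after line~\ref{line:finish} is envy-free.
\end{claim}

\begin{proof}
Consider $i,k\in S$ at level $\ell$. Lemmas~\ref{lem:approx} and~\ref{lem:menus}(a) bound the envy within each menu separately under $F_i$ and under $G_i$. Hence, whatever $\theta_i$ is,
\begin{equation}\label{eq:menu}
V_i(O_k^e)\le V_i(O_i^e)+\xi\qquad(e=1,2).
\end{equation}
Also $V_i(O_i^1)-V_i(O_i^2)=(1-\theta_i)\Delta_i(\theta_i)$. Without a close call, $\theta_i$ and $\theta_i^{(\ell+1)}$ lie on the same side of $t_i$. So $i$ receives the better of her two options. By \eqref{eq:f} and \eqref{eq:slope}, it is better by at least
\begin{equation}\label{eq:margin}
\gamma\cdot\gamma^4y_\ell\cdot\gamma^{L+1}=y_{\ell+1}/\gamma .
\end{equation}

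Now fix $i\ne k$, and let $\ell$ be the level at which they are separated. We add up the contributions to $V_i(A_i)-V_i(A_k)$.
\begin{itemize}
\item Each earlier level contributes at least $-\xi$, by \eqref{eq:menu}.
\item Level $\ell$ contributes at least $y_{\ell+1}/\gamma-\xi$, by \eqref{eq:menu} and \eqref{eq:margin}.
\item The later levels hand out cake worth at most $\sum_{\ell'>\ell}2y_{\ell'}\le4y_{\ell+1}$ to $i$.
\item Line~\ref{line:finish} contributes at least $-\xi$.
\end{itemize}
Since $\xi\le y_{\ell+1}$, the total is at least $(1/\gamma-L-5)y_{\ell+1}$. This is positive by \eqref{eq:param}.
\end{proof}

\paragraph{Probability of success.}

\begin{claim}\label{claim:prob}
On a $\sigma$-smooth random profile, the hypothesis of Claim~\ref{claim:strict} holds with probability at least $1-\eta$.
\end{claim}

\begin{proof}
Let $\varphi_i$ be the density of $\theta_i$. Generate $(\theta_i,\zeta_i)$ as a uniform point under the graph of $\varphi_i$, independently for each $i$. Given $\zeta_i$, the variable $\theta_i$ is uniform on the interval $J_i=\{t:\varphi_i(t)\ge\zeta_i\}$.

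Let $\mathcal E$ be the event that, for every $i$, the level-$1$ cell of $i$ lies in $J_i\cap[0,1-\gamma)$. For a fixed height $\zeta_i$, the values of $\theta_i\in J_i$ that violate this have length at most $3\gamma$. Heights are at most $1/\sigma$. So $\mathcal E$ fails with probability at most $3n\gamma/\sigma$. On $\mathcal E$, the test in the first line is passed almost surely.

The shapes are fixed. Before line~\ref{line:finish}, the subroutines are deterministic and use only the shapes, the groups and the bonuses $g_i$. The bonuses at level $\ell$ depend on $\theta$ only through the level-$\ell$ cells, and line~\ref{line:choose} uses only the level-$(\ell+1)$ cells. By induction, \emph{the groups at the start of level $\ell$, and the menus and thresholds $t_i$ of that level, are functions of the level-$\ell$ cells.}

Condition on all heights and all level-$\ell$ cells, with $\mathcal E$ holding. The groups and thresholds are then fixed, while the $\theta_i$ are independent and uniform on their cells. Each agent causes a close call with conditional probability at most $2\gamma$. Summing over agents and levels, the probability that $\mathcal E$ holds and a close call occurs is at most $2nL\gamma$.

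Under the same conditioning, consider a group $S$ of size $s\ge2$, with the sets $S^+$ and $S^-$ of Lemma~\ref{lem:menus}. For $i\in S^+$ we have $\Delta_i(\theta_i^{(\ell)})\ge-\xi$. By \eqref{eq:f}, $\xi/f_i\le\gamma^{L+3}$, so \eqref{eq:slope} gives $t_i\le\theta_i^{(\ell)}+\gamma^{\ell+1}$. Thus $i$ receives option $1$ with probability at least $1/2-\gamma\ge1/3$. Likewise, each $k\in S^-$ has $t_k\ge\theta_k^{(\ell)}-\gamma^{\ell+1}$, and receives option $2$ with probability at least $1/3$.

There are at least $|S^+||S^-|/2\ge2s^2/25$ ordered pairs $(i,k)\in S^+\times S^-$ with $i\ne k$. This is clear if one of the sets has at least two members. Otherwise they are distinct singletons, because $S^+\cup S^-=S$. For each such pair, with probability at least $1/9$, agent $i$ receives option $1$ and agent $k$ receives option $2$. The events for $(i,k)$ and $(k,i)$ are disjoint. So the expected number of unordered pairs of $S$ that are separated is at least
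\[
\frac{2s^2}{225}\ge\frac1{60}\binom s2 .
\]

On $\mathcal E$, each level therefore multiplies the expected number of unseparated pairs by at most $59/60$. The probability that $\mathcal E$ holds and some pair survives all levels is at most $\binom n2e^{-L/60}\le\eta/2$. The last inequality in \eqref{eq:param} completes the proof of the claim.
\end{proof}

\paragraph{Query complexity.}
Let $\Lambda=\log(n/(\sigma\eta))$, so that $L=O(\Lambda)$ and $K=O(\Lambda^3)$. Finding the $X_\ell$ and $Y_\ell$ takes $O(n^2\Lambda^4)$ queries. The proportional divisions and their records take $O(n^2)$ per level.

For a group of size $s$, Lemmas~\ref{lem:approx} and~\ref{lem:menus} take $O(s^2\Lambda^{21})$ queries. This count charges $s$ queries for each recorded point, so they record $O(s\Lambda^{21})$ points. Recording these for all agents costs $O(ns\Lambda^{21})$. The groups are disjoint, so a level costs $O(n^2\Lambda^{21})$ queries, as does line~\ref{line:finish}.

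On every profile, the algorithm thus makes $O(n^2\Lambda^{22})$ queries before the fallback. By Claims~\ref{claim:strict} and~\ref{claim:prob}, the fallback runs with probability at most $\eta$. For $\eta=n^{-6}$, it adds $O(\log n)$ to the expectation. This concludes the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We use the active intervals of Procaccia~\cite{Pro09}. Fix a run of a protocol that is correct on every profile, with output $A$. Suppose that agent $i$ has an everywhere positive density and is asked $q$ queries. The points in her queries and answers divide $[0,1]$ into at most $2q+1$ \emph{active intervals}.

Any other positive density with the same values on these intervals produces the same run. So $A$ satisfies $i$'s fairness constraints under that density too. The constraints are weak linear inequalities, so by taking limits they also hold if we concentrate the value of each active interval on any piece of positive length inside it. This argument concerns a single run, and therefore also covers randomized protocols that never err.

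The first theorem checks that the quadratic bounds of~\cite{Pro09,MP25} survive perturbation.

\begin{theorem}\label{thm:quadratic}
The smoothed query complexity of computing a complete envy-free allocation is $\Omega(n^2)$ for every $\sigma\le1$. The same holds for complete CHB-$2$ allocations if $\sigma\le1/(3n^2)$.
\end{theorem}

\begin{proof}
Let all shapes be uniform on their halves. Almost surely, all densities are positive and at most $2$.

Suppose $A$ is envy-free. At least $n/2$ agents have $|A_i|\le2/n$, and hence $V_i(A_i)\le4/n$. Let $J$ be an active interval of such an agent. If $J\subseteq A_i$, then $V_i(J)\le4/n$. Otherwise $J$ meets another piece $A_j$. Concentrating its value in $A_j$ does not increase $V_i(A_i)$, so envy-freeness again gives $V_i(J)\le4/n$. Each of these agents therefore has at least $n/4$ active intervals.

For CHB-$2$, let $\beta=1/(3n^2)$ and draw each $\theta_i$ uniformly from $[1/2,1/2+\beta]$. All densities are at most $1+2\beta$, so proportionality gives $|A_j|\ge(1-2\beta)/n$ for all $j$. Hence
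\[
V_i(A_i)\le|A_i|+\beta\le\frac1n+3\beta<\frac1{n-1}.
\]
CHB-$2$ requires $V_i(A_i\cup A_j)\ge1/(n-1)$ for $j\ne i$. Move the value of each active interval out of $A_i\cup A_j$ whenever possible. The constraint must still hold, so some active interval lies in $A_i\cup A_j$ but not in $A_i$. These intervals are distinct for distinct $j$. Thus every agent has at least $n-1$ active intervals.
\end{proof}

The second theorem separates envy-freeness from the top of the relaxed CLB hierarchy.

\begin{theorem}\label{thm:cubic}
Let $\sigma\le1/2$. Computing an allocation with $V_i(A_i)\ge1/(2n)$ and $V_i(A_j)\le2/n$ for all $i\ne j$ has smoothed query complexity $\Omega(n^3)$. In particular, this bound holds for $\delta$-CLB-$n$ with $\delta\le1$, and for partitions whose $n$ pieces are all worth $1/n\pm1/(2n)$ to every agent.
\end{theorem}

\begin{proof}
Let $n\ge4$ and $p=\lfloor n/2\rfloor$. Divide $[0,1]$ into $2p$ equal blocks. For $k\le p$, agent $k$ has $F_k$ uniform on block $k$ and $G_k$ uniform on block $p+k$. The other agents, whom we call \emph{flat}, have shapes uniform on the two halves. Draw each $\theta_i$ uniformly from $[1/4,3/4]$.

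On every block $I$, some agent $k\le p$ has density at least $p/2$. Her constraints give $|A_j\cap I|\le4/(np)$ for every flat $j$. Flat agents have densities in $[1/2,3/2]$, so also $|A_j|\ge1/(3n)$.

Fix a flat agent $i$. For each of her active intervals $J$, let $d_J$ be the number of other flat agents whose pieces meet $J$, and let $\lambda_J$ be the total length of their pieces inside $J$. For any one such agent $j$, we may concentrate in $A_j$ the value of all active intervals that meet $A_j$. These intervals therefore have total value at most $2/n$, and total length at most $4/n$. It follows that $\sum_Jd_J|J|\le4$.

If $d_J>0$, then $|J|\le4/n$, so $J$ meets at most five blocks. Hence $\lambda_J\le\min\{|J|,\,20d_J/(np)\}$. We obtain
\[
\sum_J\lambda_J^2\le\frac{80}{np},\qquad \sum_J\lambda_J\ge\frac{n/2-1}{3n}\ge\frac1{12}.
\]
By Cauchy--Schwarz, $i$ has $\Omega(np)$ active intervals. So each of at least $n/2$ flat agents is asked $\Omega(n^2)$ queries.
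\end{proof}

For completeness, known tools nearly match this bound, even in the worst case. Let $0<\delta\le1$ and $\beta=(1-\delta/(2n))/n$. For $j=1,\dots,n$, apply Lemma~\ref{lem:carve}(a) to the remaining cake, renormalized, with $\alpha=\beta/(1-(j-1)\beta)$ and $\xi=\delta/(2n^3)$. By induction, the cake left after step $j$ is worth $1-j\beta\pm j\xi$ to everyone. Each of the $n$ pieces is thus worth $\beta\pm n\xi$, which is at most $1/n$, and the residue is worth at most $\delta/n$.

Given $n$ pieces each worth at most $1/n$ to every agent, the Last Diminisher phase of~\cite[Algorithm 1]{MP25} extends them to a complete proportional allocation with $O(n^2)$ further queries. Every final piece is worth at most $(1+\delta)/n$ to everyone. This gives a $\delta$-CLB-$n$ allocation with $O(n^3\log(n/\delta))$ queries, the last entry of Table~\ref{tab}.

\end{document}
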